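# Minimax-Optimal Periodic Regularized Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Periodic regularized Q-learning (PRQ) estimates the solution of a regularized projected Bellman equation under linear function approximation. Its known sample complexity for squared sup-norm error $\epsilon$ is cubic in $1/\mu$ and, in the worst case, quintic in $1/(1-\rho)$. Here $\mu$ is the strong convexity constant of the inner problem and $\rho$ is the contraction factor. We determine the minimax sample complexity of this problem. For unit rewards, discount factor $\gamma$ and regularization coefficient $\eta$, with $\gamma,\rho\ge1/2$ and $\mu$ below an absolute constant, it is

$$
\widetilde\Theta\left(\frac{1-\gamma+\eta/\mu}{\mu\,(1-\rho)^4\,\epsilon}\right)
$$

under i.i.d. observations, for all $\epsilon$ up to a constant multiple of $1/(1-\rho)$. On a single trajectory the minimax complexity is larger by a factor of the mixing time. An incremental version of PRQ attains both rates, without realizability or Bellman completeness. The formula contains the cubic horizon dependence of tabular problems and shows when function approximation or regularization makes it quartic. The main new tool is a total-variance inequality for the regularized projection.

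## 1 Introduction

Q-learning is a basic method of reinforcement learning, but it can diverge when off-policy data are combined with function approximation. Two common remedies are to freeze the Bellman target for a period and to add a ridge penalty. Yang, Lim and Lee (2026) combine them in PRQ. Let $\Gamma_\eta$ be the regularized projection, and suppose that $\rho=\gamma\|\Gamma_\eta\|_\infty<1$. Their Theorem 6.4 shows that PRQ estimates the regularized fixed point $\Phi\theta^*_\eta$ with mean squared sup-norm error $\epsilon$ from

$$
\widetilde O\left(\frac{l_\eta\|\theta^*_\eta\|_2^2}{\mu^3(1-\rho)^3\epsilon}\right)\tag{1}
$$

samples. Here $l_\eta\ge\mu$ is the smoothness constant of the inner loss, and $\|\theta^*_\eta\|_2$ can itself be of order $1/(1-\rho)$.

We ask how many samples this problem requires. The sharp tabular analysis does not answer the question. It relies on a law of total variance for Markov chains, whereas $\Gamma_\eta$ has signed entries and depends on the unknown sampling distribution. Moreover, the Bellman residual does not vanish at the fixed point. We show that the combined cost of these effects is described by one number, $1-\gamma+\eta/\mu$.

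### 1.1 Related works

**Regularized methods and Bellman equation.** Zhang et al. (2021) and Lim and Lee (2024) prove asymptotic convergence of regularized linear Q-learning. Lee and Lim (2026) study its stability through the joint spectral radius. Wang (2026) obtains $n^{-1/2}$ rates for architectures built from positive nonexpansive kernels, a property that $\Gamma_\eta$ need not have. For policy evaluation in $L^2$, Mou et al. (2020) and Duan and Wainwright (2022) give sharp bounds for projected fixed points. The latter work observes that the mixing time interacts with misspecification, as it does in Theorem 6.4 below.

**Target-based update.** Lee and He (2020), Weissmann et al. (2026) and Wille et al. (2026) analyze tabular periodic Q-learning. Chen et al. (2023) treat linear features with truncation, up to an approximation error. Lee (2026) gives spectral conditions under which target updates stabilize the mean dynamics. To our knowledge, (1) is the best previous bound for the present problem, and no matching lower bound was known.

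**Variance reduction.** The tabular minimax rate and the total-variance method behind it are due to Azar et al. (2013). Recentered algorithms attain this rate (Sidford et al., 2018; Wainwright, 2019), also on a trajectory (Li et al., 2020). Mou et al. (2022) treat general contractions, but require unbiased samples of the operator. Such samples are unavailable here, because $\Gamma_\eta$ contains an unknown matrix inverse. Our outer loop borrows two devices from the tabular method of Jin et al. (2024): clipping the steps of value iteration, and estimating only the change between consecutive targets.

### 1.2 Contributions

1. We prove a total-variance inequality for the regularized projection, and deduce a perturbation bound for the fixed point that requires no action gap (Section 3).
2. We introduce incremental PRQ and bound its sample complexity under i.i.d. and Markovian observations, with the assumptions of Yang et al. (Theorems 6.2 and 6.4). We also improve (1) for PRQ itself (Proposition 6.3).
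3. We prove lower bounds that match in $\gamma,\rho,\mu,\eta,\epsilon$ and the mixing time simultaneously (Theorem 6.5).

## 2 Preliminaries and notations

**Markov decision process.** Consider a finite MDP $(\mathcal S,\mathcal A,\gamma,P,r)$ with $|r(s,a,s')|\le R$, and put $\mathcal X=\mathcal S\times\mathcal A$. The mean reward vector is $\bar r$. An observation is $o=(X,s')$ together with its reward, where $X\sim d$ and $s'\sim P(\cdot\mid X)$. Both $d$ and $P$ are unknown.

**Notations.** An unsubscripted $\|\cdot\|$ is the sup-norm or its induced matrix norm. Absolute values, squares, roots and inequalities of vectors are entrywise, as is the absolute value of a matrix. The feature matrix $\Phi$ has full column rank and rows $\phi(x)^\top$, where $\phi(x)\in\mathbb R^h$. Let $D=\operatorname{diag}(d)$, with associated inner product $\langle\cdot,\cdot\rangle_D$ and seminorm $\|\cdot\|_D$. Set

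$$
G=\Phi^\top D\Phi,\qquad G_\eta=G+\eta I,\qquad \Gamma=\Gamma_\eta=\Phi G_\eta^{-1}\Phi^\top D .
$$

We write $(MQ)(s)=\max_aQ(s,a)$ and $F(V)=\Gamma(\bar r+\gamma PV)$.

**Assumption 2.1.** We have $\|\phi(x)\|_2\le1$ for all $x$. The learner knows $\mu>0$ and $\rho\in(0,1)$ such that $0\le\eta\le\mu\le\lambda_{\min}(G_\eta)$ and $\gamma\|\Gamma\|\le\rho$.

This covers the setting of Yang et al., where $\|\Phi\|\le1$, $\mu=\lambda_{\min}(G_\eta)$ and $\rho=\gamma\|\Gamma\|$. Since $\|\Gamma\|\le1/\mu$, we take $\rho\le1/\mu$ without loss of generality.

### 2.1 Regularized projected Bellman equation

The map $F\circ M$ is a $\rho$-contraction. Its fixed point $Q_\eta=\Phi\theta^*_\eta$ is the object to be estimated, and we put $V_\eta=MQ_\eta$. Define

$$
H=\frac1{1-\rho},\qquad \nu=\frac\rho\gamma,\qquad \bar\nu=\max\{1,\nu\},\qquad \chi=\frac\eta\mu,\qquad \omega=1-\gamma+\chi,
$$

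$$
B=R+\gamma\|Q_\eta\|,\qquad \Sigma=\bar\nu^2(RB+\omega B^2),\qquad \mathcal E=\|\bar r+\gamma PV_\eta-Q_\eta\| .
$$

If $\gamma\ge1/2$, then $\bar\nu\le2$. The eigenvalues of $\Gamma$ on the range of $\Phi$ are at least $1-\chi$, so $\nu\ge1-\chi$. This and the fixed-point equation give

$$
\omega H\ge1,\qquad \|Q_\eta\|\le\nu B,\qquad B\le RH,\qquad \Sigma\le2\bar\nu^2\omega R^2H^2 .\tag{2}
$$

The notation $\widetilde O(y)$ means at most $1+y$ times a polylogarithmic function of $|\mathcal X|$, $H$, $1/\mu$, $\bar\nu R/\sqrt\epsilon$ and the inverse failure probability.

## 3 Total variance of the regularized projection operator

Let $f_x=\Phi G_\eta^{-1}\phi(x)$. Then $\Gamma(x,y)=f_x(y)d(y)$ and $f_x(y)=f_y(x)$. Moreover,

$$
\|f_x\|\le1/\mu,\qquad \|f_x\|_D^2\le1/\mu,\qquad \mathbb E|f_x(X)|\le\nu .\tag{3}
$$

Let $Z=r+\gamma V_\eta(s')$ be the sampled target at the fixed point. The normalized noise level of the regression at $x$ is

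$$
v(x)=\mu\,\mathbb E\big[f_x(X)^2\,(Z-Q_\eta(X))^2\big].
$$

A direct estimate gives only $v\le4\bar\nu^2B^2$. The next lemma shows that all but $O(\Sigma)$ of this quantity telescopes along the nonnegative matrix $A=\gamma|\Gamma|P$, whose row sums are at most $\rho$.

**Lemma 3.1 (Total variance).** We have $\;v\le\dfrac2\nu\,\big(AV_\eta^2-Q_\eta^2\big)+12\,\Sigma$.

The proof is in Appendix A.1. It uses the fact that $f_x$ is almost an eigenvector of $\Gamma$ when $\omega$ is small, so that multiplication by $|f_x|$ almost commutes with $\Gamma$.

**Proposition 3.2 (Perturbation).** Suppose $|\xi|\le\sigma\sqrt v+c$ for scalars $\sigma>0$ and $c\ge0$. Then the solution of $\widehat Q=F(M\widehat Q)+\xi$ satisfies

$$
\|\widehat Q-Q_\eta\|\le H\big(c+4\sigma\sqrt\Sigma+\sigma^2B\big).
$$

The proof is in Appendix A.2.

## 4 Clipped regularized projected value iteration

We next describe the model-based iteration that our algorithm approximates. Let $\operatorname{clip}_c$ be the entrywise projection onto $[-c,c]$. Jin et al. (2024) observed that limiting the steps of value iteration does not slow its worst-case progress. The version below needs no monotonicity, which matters because $\Gamma$ is signed.

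**Lemma 4.1.** Let $\widehat Q=F(M\widehat Q)+\xi$, $T=\lceil2H\rceil$ and $\|V_0-M\widehat Q\|\le9b/8$. Suppose that

$$
V_{t+1}=V_t+\operatorname{clip}_{b/H}(MQ_t-V_t)\quad(t<T),\qquad \|Q_t-F(V_t)-\xi\|\le\frac b{8H}\quad(t\le T).
$$

Then $\|Q_T-\widehat Q\|\le3b/8$.

The proof is in Appendix A.3.

## 5 Incremental periodic regularized Q-learning

The inner loop is that of PRQ, with a general frozen target $z(o)$ and a constant shift $g\in\mathbb R^h$. With fresh observations $o_k$ and $\phi_k=\phi(X_k)$, it reads

$$
w_{k+1}=w_k+\alpha\big[(z(o_k)-\phi_k^\top w_k)\phi_k-\eta w_k+g\big].\tag{4}
$$

It approximates $w^*=G_\eta^{-1}(\mathbb E[z\phi]+g)$. We write $\operatorname{Fit}(z,g,\alpha)$ for the iterate $w_K$ obtained from $w_0=0$ with $K=\lceil3L/(\alpha\mu)\rceil$, where $L$ is defined below.

**Lemma 5.1.** Let the observations be i.i.d., and let $\alpha(1+\eta)\le1$. Suppose that $|z(x,s')-\phi(x)^\top w^*|\le q$ for all $(x,s')$. For any $w_0$ and $K$, we can write $w_K-w^*=e^{\rm init}+e^{\rm noise}$, where

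$$
\mathbb E\|e^{\rm init}\|_2^2\le e^{-\alpha\mu K}\|w_0-w^*\|_2^2,\qquad 
\mathbb E\exp(\lambda u^\top e^{\rm noise})\le\exp(\lambda^2\alpha q^2)
$$

whenever $\|u\|_2\le1$ and $|\lambda|\le1/(2\alpha q)$.

The noise bound depends on neither $h$ nor $\mu$. The proof is in Appendix A.4.

Put $b_0=\bar\nu RH$, and fix $\delta\in(0,1)$ and $0<\epsilon\le b_0^2$. For larger $\epsilon$, the estimate $0$ suffices. Let $J=\lceil\log_2(2b_0/\sqrt\epsilon)\rceil$, and let $L$ be the least positive integer such that

$$
e^L\ge30JH^2|\mathcal X|\,\delta^{-1}(14\Lambda)^{2J},\qquad\text{where }\Lambda=1+3L/\mu .\tag{5}
$$

Thus $L=O\big(\log(H|\mathcal X|/\delta)+J\log(2J+1/\mu)\big)$.

A *block* consists of $m$ consecutive transitions, with $m=1$ in the i.i.d. model. Set $\Sigma_m=\min\{\Sigma,\ \Sigma/m+\mathcal E^2\}$ and

$$
\alpha_0=\frac1{\eta+2^{16}H^2L},\qquad \alpha_1=\frac1{\eta+2^{16}HL},\qquad 
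n(b)=\left\lceil\frac{2^{16}L}\mu\Big(H^2+\frac{H^2\Sigma_m}{b^2}+\frac{H\bar\nu B}b\Big)\right\rceil .
$$

Any upper bounds on $B$ and $\mathcal E$ may be used in $n(b)$, and they then replace $B$ and $\mathcal E$ in the sample counts. The choices $RH$ and $\infty$ are always valid.

**Algorithm 1 (Incremental PRQ).** Initialize $\bar\theta=0$. For $j=0,\dots,J-1$, run the following epoch with $b=2^{-j}b_0$.

1. Put $\bar Q=\Phi\bar\theta$ and $V_0=M\bar Q$.
2. Draw $n(b)$ blocks. Let $\hat g$ be the average of $(r+\gamma V_0(s')-\bar Q(X))\,\phi(X)$ over their transitions.
3. Set $\theta_0=\operatorname{Fit}(\bar Q(X),\hat g,\alpha_0)$.
4. For $t=0,\dots,T-1$, where $T=\lceil2H\rceil$, set
$$
V_{t+1}=V_t+\operatorname{clip}_{b/H}(M\Phi\theta_t-V_t),\qquad
\theta_{t+1}=\theta_t+\operatorname{Fit}\big(\gamma(V_{t+1}-V_t)(s'),\,0,\,\alpha_1\big).
$$
5. Set $\bar\theta=\theta_T$.

The output $\hat\theta$ is the final $\bar\theta$.

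The algorithm forms no matrix and no table over states. It stores $O(H)$ parameter vectors. It evaluates $V_t(s')$ by replaying the clipped steps at $s'$, in $O(Hh|\mathcal A|)$ operations.

## 6 Main theoretical result

We first analyze one epoch. We then treat the two observation models and give the lower bound.

### 6.1 Outer loop decomposition

The error of an epoch has two sources. The batch in step 2 moves the fixed point, which Proposition 3.2 controls. The calls to Fit perturb the iteration toward the moved point, which Lemmas 4.1 and 5.1 control.

**Proposition 6.1.** Suppose that the blocks and single observations of an epoch are mutually independent, and that each is stationary with state-action marginal $d$. If $\|\bar Q-Q_\eta\|\le b$, then $\|\Phi\theta_T-Q_\eta\|\le b/2$ with probability at least $1-14H|\mathcal X|e^{-L}$.

The proof is in Appendix B.1.

### 6.2 i.i.d. observation model

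**Theorem 6.2.** Under Assumption 2.1, Algorithm 1 satisfies

$$
\mathbb E\|\Phi(\hat\theta-\theta^*_\eta)\|^2\le\epsilon,\qquad \mathbb P\big(\|\Phi(\hat\theta-\theta^*_\eta)\|^2>\epsilon\big)\le\delta,\tag{6}
$$

and uses

$$
N=\widetilde O\left(\frac{H^2}{\mu}\Big(1+\frac\Sigma\epsilon\Big)\right)
$$

observations. In particular, for $\gamma\ge1/2$,

$$
N=\widetilde O\left(\frac{R^2\,(1-\gamma+\eta/\mu)}{\mu(1-\rho)^4\,\epsilon}+\frac1{\mu(1-\rho)^2}\right).
$$

The gain in $\mu$ does not require changing the algorithm.

**Proposition 6.3.** Under Assumption 2.1, the original PRQ, started at $0$ with a suitable constant step size and period, has mean squared sup-norm error at most $\epsilon$ after $\widetilde O\big(H^3\mu^{-1}(1+\bar\nu^2B^2/\epsilon)\big)$ i.i.d. observations.

The proofs are in Appendices B.2 and B.3.

In the proof of (1), the factor $\|\theta^*_\eta\|_2^2$ stands for a constant of order $(1+\eta)B^2$. For $\gamma\ge1/2$, Proposition 6.3 therefore improves the leading term by a factor of order $l_\eta(1+\eta)/\mu^2\ge1$. Theorem 6.2 gains a further factor $H/\omega$ in the worst case.

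In the tabular case with uniform sampling, $\eta=0$ and $R=1$, Yang et al. report $|\mathcal X|^2H^5/\epsilon$. Theorem 6.2 gives $|\mathcal X|(H^3/\epsilon+H^2)$, which equals the bound of Jin et al. (2024).

**Table 1.** Worst-case sample complexity for squared error $\epsilon$, with $R=1$ and $\gamma\ge1/2$. Logarithms are omitted. In the tabular rows, $\rho=\gamma$ and $\mu=1/|\mathcal X|$.

| Result | Function approximation | Samples |
|---|---|---|
| Wille et al. (2026) | tabular | $H^5/(\mu^2\epsilon)$ |
| Jin et al. (2024) | tabular | $H^3/(\mu\epsilon)+H^2/\mu$ |
| Yang et al. (2026), PRQ | linear | $l_\eta(1+\eta)H^5/(\mu^3\epsilon)$ |
| Proposition 6.3, PRQ | linear | $H^5/(\mu\epsilon)$ |
| **Theorem 6.2** | linear | $\omega H^4/(\mu\epsilon)+H^2/\mu$ |
| **Theorem 6.5, lower bound** | linear | $\omega H^4/(\mu\epsilon)$ |

### 6.3 Markovian observation model

Now suppose the data form one trajectory of a behavior policy $\beta$, from an arbitrary initial state. The state-action kernel $P_\beta$ is irreducible, possibly periodic, and has stationary distribution $d$. Let $\tau$ be a known positive integer such that

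$$
\max_x\Big\|\frac1\tau\sum_{i=1}^\tau P_\beta^i(x,\cdot)-d\Big\|_{\rm TV}\le\frac14 .\tag{7}
$$

If $\tau_{\max}$ bounds the expected hitting times, as in the analysis of Yang et al., then $\tau=\lceil8\tau_{\max}\rceil$ satisfies (7); see Appendix C.

We run Algorithm 1 with $m=\tau$, and skip a random number $\widetilde O(\tau)$ of transitions before each block or single observation. Skipping is a standard device (see Nagaraj et al., 2020).

**Theorem 6.4.** Under Assumption 2.1 and (7), this procedure achieves (6) from a trajectory of length

$$
N=\tau\cdot\widetilde O\left(\frac{H^2}\mu\Big(1+\frac{\bar\nu R}{\sqrt\epsilon}+\frac{\min\{\Sigma,\ \Sigma/\tau+\mathcal E^2\}}\epsilon\Big)\right).
$$

This is at most $\tau$ times the bound of Theorem 6.2.

The proof is in Appendix C. When $\mathcal E=0$, the $1/\epsilon$ term does not depend on $\tau$.

The Markovian theorem of Yang et al. does not display its dependence on $\epsilon$. For $\gamma\ge1/2$, the last estimate in its proof gives a sample size of order at least $\tau_{\max}(1+\eta)B^2H^2/(\mu^2\epsilon)$. Our leading term is at most of order $\tau(RB+\omega B^2)H^2/(\mu\epsilon)$.

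### 6.4 Lower bound

By Section 2.1, Assumption 2.1 can hold only if $\rho\ge\gamma(1-\eta/\mu)$.

**Theorem 6.5.** There is an absolute constant $c>0$ with the following property. Let $\gamma,\rho\in[1/2,1)$, $0<\mu\le2^{-7}$, $0\le\eta\le\mu$, $\rho\ge\gamma(1-\eta/\mu)$ and $0<\epsilon\le cR^2H^2$. Suppose an estimator achieves $\mathbb E\|\Phi(\hat\theta-\theta^*_\eta)\|^2\le\epsilon$ from $N$ i.i.d. observations, on every instance satisfying Assumption 2.1. Then

$$
N\ge c\,\frac{R^2\,(1-\gamma+\eta/\mu)}{\mu(1-\rho)^4\,\epsilon}.
$$

For stationary trajectories of irreducible chains satisfying (7) with $\tau\ge12$, the same holds with the right side multiplied by $\tau$. The hard instances have at most eight states, two actions and one feature.

The proof is in Appendix D.

**Remark 6.6.** In this parameter range, the upper and lower bounds agree up to logarithms in both models whenever $\epsilon\le c\min\{1,\omega\}R^2H^2$. By (2), this includes all $\epsilon\le cR^2H$.

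The horizon dependence is therefore cubic exactly when $1-\gamma$ and $\eta/\mu$ are both $O(1-\rho)$. If $\eta$ is a constant fraction of $\mu$, it is quartic, even when $\rho=\gamma$.

## 7 Conclusion

We have determined, up to logarithmic factors, the minimax sample complexity of the regularized projected Bellman equation in the regime of Theorem 6.5. The optimal rate is attained by a modification of PRQ, and we do not claim it for PRQ itself. As in Yang et al. (2026), the guarantees concern $Q_\eta$ and do not address its distance from the optimal action-value function. When $\omega\ll1$ and $\epsilon\gg\omega R^2H^2$, our additive term $H^2/\mu$ exceeds the lower bound, and we leave that range open.

# Appendices

Appendix A proves the results of Sections 3–5. Appendices B and C treat the two observation models, and Appendix D proves the lower bound.

## A Proofs of the auxiliary results

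### A.1 Proof of Lemma 3.1

Fix $x$. Write $f=f_x$, $W=\bar r+\gamma PV_\eta$ and $c=Q_\eta(x)/\nu$. Then $W(X)=\mathbb E[Z\mid X]$ and $Q_\eta=\Gamma W$. Each of $|Z|$, $\|W\|$ and $|c|$ is at most $B$. Conditioning on $X$ gives

$$
v(x)/\mu=\mathbb E[f^2(Z-W)^2]+\big\||f|(W-\Gamma W)\big\|_D^2 .\tag{8}
$$

*Step 1: $f$ is almost an eigenvector.* The operator $\Gamma$ is self-adjoint on $L^2(d)$ with spectrum in $[0,1]$, so $I-\Gamma$ is nonexpansive there. For every $u\in\mathbb R^h$ we have $(I-\Gamma)\Phi u=\eta\Phi G_\eta^{-1}u$, and $\eta^2G_\eta^{-1}GG_\eta^{-1}\preceq\chi^2G$. Hence

$$
\|(I-\Gamma)f\|_D\le\chi\|f\|_D,\qquad \langle f,\Gamma f\rangle_D\ge(1-\chi)\|f\|_D^2 .\tag{9}
$$

*Step 2: the commutator.* Let $C=\Gamma(|f|W)-|f|\,\Gamma W$, so that

$$
C(y)=\sum_z\Gamma(y,z)\big(|f(z)|-|f(y)|\big)W(z).
$$

The weights $d(y)|\Gamma(y,z)|$ are symmetric in $(y,z)$, and the rows of $|\Gamma|$ sum to at most $\nu$. By Cauchy–Schwarz,

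$$
\begin{aligned}
\|C\|_D^2&\le\nu B^2\sum_{y,z}d(y)|\Gamma(y,z)|\big(|f(z)|-|f(y)|\big)^2\\
&\le2\nu B^2\big(\nu\|f\|_D^2-\langle|f|,|\Gamma||f|\rangle_D\big)\\
&\le2\nu B^2(\nu-1+\chi)\|f\|_D^2 .
\end{aligned}
$$

The last line uses $\langle|f|,|\Gamma||f|\rangle_D\ge\langle f,\Gamma f\rangle_D$ and (9). Since $\gamma\nu<1$, we also have $\nu-1+\chi\le\nu(1-\gamma)+\chi\le\bar\nu\omega$.

*Step 3: the residual.* We have the identity

$$
|f|(W-\Gamma W)=(I-\Gamma)(|f|W-cf)+c\,(I-\Gamma)f+C .
$$

Since $\chi\le\sqrt\omega$, Steps 1 and 2 and (3) show that the last two terms together have $D$-norm at most $(1+\sqrt2)\bar\nu B\sqrt{\omega/\mu}$. Substituting in (8), we get

$$
\begin{aligned}
v(x)&\le\mu\,\mathbb E[f^2(Z-W)^2]+2\mu\big\||f|W-cf\big\|_D^2+12\bar\nu^2\omega B^2\\
&\le2\mu\,\mathbb E\big[(|f|Z-cf)^2\big]+12\bar\nu^2\omega B^2 .
\end{aligned}
$$

*Step 4: the telescoping form.* We have $\mu f^2\le|f|$, $\mathbb E[fZ]=Q_\eta(x)$ and $\mathbb E|f|\le\nu$. Therefore

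$$
\mu\,\mathbb E\big[(|f|Z-cf)^2\big]\le\mathbb E\big[|f|(Z-c\operatorname{sgn}f)^2\big]\le\mathbb E[|f|Z^2]-Q_\eta(x)^2/\nu .
$$

Finally, $Z^2-\gamma^2V_\eta(s')^2=r\,(Z+\gamma V_\eta(s'))\le2RB$ and $\gamma\le1/\nu$. Hence

$$
\mathbb E[|f|Z^2]\le(AV_\eta^2)(x)/\nu+2\nu RB .
$$

Combining the last three displays proves the lemma. ∎

### A.2 Proof of Proposition 3.2

Let $y=\min\{1/(2B),\ \sigma/(3\sqrt\Sigma)\}$ and $t=y/\nu$. By (2), $2t\|Q_\eta\|\le1$. Lemma 3.1 gives

$$
\sigma\sqrt v\le\frac{yv}2+\frac{\sigma^2}{2y}\le t\,(AV_\eta^2-Q_\eta^2)+4\sigma\sqrt\Sigma+\sigma^2B .
$$

Put $\widehat V=M\widehat Q$, $c'=c+4\sigma\sqrt\Sigma+\sigma^2B$ and $\Psi=|\widehat Q-Q_\eta|+tQ_\eta^2$. Since $|\widehat Q-Q_\eta|\le A|\widehat V-V_\eta|+|\xi|$, we obtain

$$
\Psi\le A\big(|\widehat V-V_\eta|+tV_\eta^2\big)+c' .\tag{10}
$$

We claim that $|\widehat V-V_\eta|+tV_\eta^2\le M\Psi$. Fix a state $s$.

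If $\widehat V(s)\le V_\eta(s)$, take $a$ greedy for $Q_\eta$. Then $Q_\eta(s,a)=V_\eta(s)$ and $\widehat Q(s,a)\le\widehat V(s)$, which gives the claim.

Otherwise, take $a$ greedy for $\widehat Q$, and let $e=V_\eta(s)-Q_\eta(s,a)\ge0$. Then

$$
\Psi(s,a)=\widehat V(s)-V_\eta(s)+e+t\,(V_\eta(s)-e)^2\ge\widehat V(s)-V_\eta(s)+tV_\eta(s)^2,
$$

because $2tV_\eta(s)\le1$. This proves the claim.

Now (10) yields $\|\Psi\|\le\rho\|\Psi\|+c'$, so $\|\widehat Q-Q_\eta\|\le\|\Psi\|\le Hc'$. ∎

### A.3 Proof of Lemma 4.1

Write $\widehat V=M\widehat Q$. We show by induction that $\|V_t-\widehat V\|\le b/8+\rho^tb$. This holds at $t=0$. If it holds at $t$, then

$$
\|Q_t-\widehat Q\|\le\rho\|V_t-\widehat V\|+\frac b{8H}\le\frac b8+\rho^{t+1}b .\tag{11}
$$

At a state where no clipping occurs, $V_{t+1}=MQ_t$, and (11) gives the required bound. At a state where $MQ_t>V_t+b/H$, we have

$$
V_{t+1}-\widehat V\le MQ_t-\widehat V,\qquad \widehat V-V_{t+1}\le b/8+\rho^tb-(1-\rho)b .
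$$

Both right sides are at most $b/8+\rho^{t+1}b$. The remaining case is symmetric, so the induction is complete. The lemma follows from (11) at $t=T$, since $\rho^T\le e^{-2}<1/4$. ∎

### A.4 Proof of Lemma 5.1

We use the reversed-time martingale representation of least-squares SGD (Agrawalla et al., 2023). We combine it with a pathwise energy inequality of the kind used for the LMS filter (Hassibi et al., 1996).

Let $U_k=I-\alpha(\phi_k\phi_k^\top+\eta I)$, so that $0\preceq U_k\preceq I$. Let $\varepsilon_k=z(o_k)-\phi_k^\top w^*$. The definition of $w^*$ gives $g-\eta w^*=-\mathbb E[\varepsilon_k\phi_k]$. Hence

$$
w_{k+1}-w^*=U_k(w_k-w^*)+\alpha\big(\varepsilon_k\phi_k-\mathbb E[\varepsilon_k\phi_k]\big).
$$

Set $e^{\rm init}=U_{K-1}\cdots U_0(w_0-w^*)$. The first claim follows from independence and $\mathbb EU_k^2\preceq\mathbb EU_k\preceq(1-\alpha\mu)I$.

For the second claim, define $u_K=u$, $u_k=U_ku_{k+1}$ and $Y_k=\alpha\varepsilon_k\phi_k^\top u_{k+1}$. Let $\mathbb E_k$ denote conditional expectation given $o_{k+1},\dots,o_{K-1}$, which determine $u_{k+1}$. Unrolling the recursion gives

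$$
u^\top e^{\rm noise}=\sum_{k<K}(Y_k-\mathbb E_kY_k).
$$

Moreover,

$$
\|u_k\|_2^2\le u_{k+1}^\top U_ku_{k+1}\le\|u_{k+1}\|_2^2-\alpha(\phi_k^\top u_{k+1})^2 .
$$

Thus $|Y_k|\le\alpha q$ and $\sum_kY_k^2\le\alpha q^2$ on every sample path.

For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. It follows that $\mathbb E_k\exp(\lambda Y_k-\lambda^2Y_k^2)\le\exp(\lambda\mathbb E_kY_k)$. Integrating out $o_0,o_1,\dots$ in this order gives

$$
\mathbb E\exp\Big(\lambda u^\top e^{\rm noise}-\lambda^2\sum_kY_k^2\Big)\le1 .
$$

The pathwise bound on $\sum_kY_k^2$ completes the proof. ∎

## B Analysis and proof for the i.i.d. observation model

### B.1 Proof of Proposition 6.1

Put $\xi=\Phi G_\eta^{-1}(\hat g-\mathbb E\hat g)$, and let $\widehat Q=F(M\widehat Q)+\xi$.

*Step 1: the batch error.* Fix $x$. Then $\xi(x)$ is a centered average of $n=n(b)$ independent copies of

$$
Y=\frac1m\sum_{i=1}^mf_x(X_i)\big(r_i+\gamma V_0(s_i')-\bar Q(X_i)\big).
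$$

Each bracket differs from $Z_i-Q_\eta(X_i)$ by at most $2b$. By (3), $|Y|\le2(\bar\nu B+b)/\mu$. We also have

$$
\sqrt{\mu\,\mathbb EY^2}\le2b+\min\Big\{\sqrt{v(x)},\ \sqrt{v(x)/m}+\mathcal E\Big\}.
$$

The first entry of the minimum comes from Minkowski's inequality. For the second, split $Z_i-Q_\eta(X_i)$ at $W(X_i)$, with $W$ as in Appendix A.1. The terms $f_x(X_i)(Z_i-W(X_i))$ are martingale differences with second moment at most $v(x)/\mu$, by (8). The remaining terms have $L^2$ norm at most $\mathcal E/\sqrt\mu$.

Let $\sigma=\sqrt{2L/(\mu n)}$. By Bernstein's inequality, with probability at least $1-2|\mathcal X|e^{-L}$,

$$
|\xi|\le\sigma\min\big\{\sqrt v,\ \sqrt{v/m}+\mathcal E\big\}+2\sigma b+2\sigma^2(\bar\nu B+b).
$$

On this event, apply Proposition 3.2 to each entry of the minimum and keep the better result. This gives

$$
\|\widehat Q-Q_\eta\|\le H\big(5\sigma\sqrt{\Sigma_m}+2\sigma b+2\sigma^2b+3\sigma^2\bar\nu B\big)\le b/8 .\tag{12}
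$$

The last inequality holds because

$$
\sigma^2\le2^{-15}\min\Big\{\frac1{H^2},\ \frac{b^2}{H^2\Sigma_m},\ \frac b{H\bar\nu B}\Big\}.
$$

From now on, condition on a batch satisfying (12). Then $\|\bar Q-\widehat Q\|\le9b/8$.

*Step 2: the exact fits.* For the call in step 3 of the algorithm,

$$
\Phi w^*=\Gamma\bar Q+\Phi G_\eta^{-1}\hat g=F(V_0)+\xi .
$$

Its residual satisfies $\|\bar Q-\Phi w^*\|\le(1+\rho)\|\bar Q-\widehat Q\|\le9b/4$.

For the $t$-th call in step 4, $\Phi w^*=F(V_{t+1})-F(V_t)$. Its residual is at most $2b/H$, because of the clipping.

Consequently, $\Phi\theta_t-F(V_t)-\xi$ is the sum of $\Phi(e^{\rm init}+e^{\rm noise})$ over the first $t+1$ calls.

*Step 3: the noise terms.* Each target is determined before the observations of its call are drawn. The exponential bounds of Lemma 5.1 therefore multiply across calls. Consider $k$ calls with common $\alpha$ and $q$. The choice $\lambda=\pm\sqrt{L/(k\alpha)}/q$ is admissible because $\alpha L\le1/4$. It shows that their total noise at a given $x$ exceeds $2q\sqrt{k\alpha L}$ in absolute value with probability at most $2e^{-L}$.

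Apply this to the first call and to each partial sum of the $T\le3H$ later calls. Except with probability $2(T+1)|\mathcal X|e^{-L}$, the noise at all $x$ and all $t\le T$ is at most

$$
\frac{9b}2\sqrt{\alpha_0L}+\frac{4b}H\sqrt{3H\alpha_1L}\le\frac{(4.5+7)\,b}{256H}\le\frac b{16H}.
$$

*Step 4: the initialization terms.* By Markov's inequality, each call satisfies $\|e^{\rm init}\|_2\le e^{-L}\|w^*\|_2$, except with probability $e^{-L}$. We have $\|\bar Q\|\le2b_0$, $\|\hat g\|_2\le5b_0$ and $\|w^*\|_2\le(\|z\|+\|g\|_2)/\mu$. So the norms $\|w^*\|_2$ sum to at most $10b_0/\mu$ over the epoch. By (5), $10b_0e^{-L}/\mu\le b/(16H)$.

Lemma 4.1 now applies with $Q_t=\Phi\theta_t$. Together with (12), it gives $\|\Phi\theta_T-Q_\eta\|\le b/2$. Since $T+1\le4H$, the failure probabilities sum to at most $14H|\mathcal X|e^{-L}$. ∎

### B.2 Proof of Theorem 6.2

The initial error is $\|Q_\eta\|\le b_0$. By Proposition 6.1, the final error is at most $2^{-J}b_0\le\sqrt\epsilon/2$, outside an event of probability at most

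$$
p:=15JH|\mathcal X|e^{-L}\le\tfrac12\,\delta\,(14\Lambda)^{-2J}.
$$

We use 15 in place of 14 to leave room for Appendix C.

To bound the expectation, note that on every sample path (4) gives

$$
\|w_K\|_2\le\|w_0\|_2+\alpha K\,(\|z\|+\|g\|_2),\qquad \alpha K\le\Lambda .\tag{13}
$$

Hence each epoch satisfies $\|\Phi\theta_T\|\le\Lambda(3\|\bar Q\|+4b_0)$. The final error is therefore always at most $2(7\Lambda)^Jb_0\le(14\Lambda)^J\sqrt\epsilon$. Its second moment is at most $\epsilon/4+p\,(14\Lambda)^{2J}\epsilon\le\epsilon$. This proves (6).

It remains to count samples. Since $\rho\le1/\mu$, we have $H\le2+2H^2/\mu$. Using also $\eta\le\mu$, the calls to Fit consume $O(L^2(1+H^2/\mu))$ observations per epoch. For the batch, $\omega H\ge1$ gives

$$
H\bar\nu B/b\le H+H\bar\nu^2B^2/b^2\le H^2+H^2\Sigma/b^2 .
$$

Every epoch has $b\ge\sqrt\epsilon/2$. Summing over the epochs,

$$
N=O\Big(JL^2\big(1+H^2/\mu\big)+\frac{LH^2\Sigma}{\mu\epsilon}\Big).
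$$

The second form of the bound follows from (2). ∎

### B.3 Proof of Proposition 6.3

One period of PRQ is (4) with $w_0=\theta_t$, $g=0$ and $z=r+\gamma(M\Phi\theta_t)(s')$, and it returns $\theta_{t+1}=w_K$. Run $T'=\lceil2HJ\rceil$ periods with

$$
\alpha^{-1}=\eta+2^{12}H^2L\,(1+\bar\nu^2B^2/\epsilon),\qquad K=\lceil3L/(\alpha\mu)\rceil .
$$

Condition on $\theta_t$. Then $\Phi w^*=F(M\Phi\theta_t)$, and Lemma 5.1 applies with $q=2\bar\nu B+2\|\Phi\theta_t-Q_\eta\|$. With $\lambda=\sqrt{L/\alpha}/q$, it gives

$$
\mathbb E\exp(\lambda\|\Phi e^{\rm noise}\|)\le2|\mathcal X|e^L\le e^{2L}.
$$

So the conditional $L^2$ norm of $\|\Phi e^{\rm noise}\|$ is at most $(2L+\sqrt2)/\lambda\le4q\sqrt{\alpha L}$.

Let $y_t=(\mathbb E\|\Phi\theta_t-Q_\eta\|^2)^{1/2}$, and suppose that $y_0,\dots,y_t\le b_0$ for some $t<T'$. Then $\|z\|$ has $L^2$ norm at most $2b_0$ in each of these periods. By (13), $\|\theta_t-w^*\|_2$ has $L^2$ norm at most $2T'\Lambda b_0$. Therefore

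$$
y_{t+1}\le\rho y_t+8\sqrt{\alpha L}\,(\bar\nu B+y_t)+2T'\Lambda b_0e^{-3L/2}\le\Big(1-\frac1{2H}\Big)y_t+\frac{\sqrt\epsilon}{4H},
$$

where the last step uses (5) and the choice of $\alpha$. In particular $y_{t+1}\le b_0$, which closes the induction. We conclude that $y_{T'}\le e^{-J}b_0+\sqrt\epsilon/2\le\sqrt\epsilon$. The sample count $T'K$ has the stated order. ∎

## C Analysis under the Markovian observation model

**Proof of Theorem 6.4.** Let $N'$ be the total number of blocks and single observations requested by Algorithm 1 with $m=\tau$. This number is deterministic. Put $\ell=\lceil\log_2(N'e^L)\rceil$. Before each request, advance the chain by a sum of $\ell$ independent uniform variables on $\{1,\dots,\tau\}$.

By (7), the averaged kernel has Dobrushin coefficient at most $1/2$. So, conditionally on the past, each request starts from a law within total variation $2^{-\ell}$ of $d$. The requested data can therefore be coupled with independent stationary data so that they differ with probability at most $N'2^{-\ell}\le e^{-L}$.

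This extra failure probability is included in $p$ in Appendix B.2, and (13) holds for arbitrary data. Hence (6) follows as before.

The trajectory has length at most $\tau(\ell+1)N'$. The definition of $n(b)$ and the bound $B\le RH$ give

$$
N'=\widetilde O\Big(\frac{H^2}{\mu}\Big(1+\frac{\bar\nu R}{\sqrt\epsilon}+\frac{\Sigma_\tau}{\epsilon}\Big)\Big).
$$

The last assertion of the theorem follows from $\Sigma_\tau\le\Sigma$ and $\bar\nu R/\sqrt\epsilon\le1+\Sigma/\epsilon$. ∎

**Hitting times.** Fix $\tilde x\in\mathcal X$ and let $\tilde\tau=\inf\{i\ge1:X_i=\tilde x\}$. Suppose that $\mathbb E_x\tilde\tau\le\tau_{\max}$ for all $x$. For $E\subseteq\mathcal X$, put $\varphi=\mathbf 1_E-d(E)$ and $\psi(x)=\mathbb E_x\sum_{i=0}^{\tilde\tau-1}\varphi(X_i)$.

The cycle formula for $d$ gives $\psi(\tilde x)=0$, and so $\psi-P_\beta\psi=\varphi$. Since $\|\psi\|\le\tau_{\max}$, telescoping yields $\|\sum_{i=1}^\tau P_\beta^i\varphi\|\le2\tau_{\max}$. Thus (7) holds whenever $\tau\ge8\tau_{\max}$.

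## D Proof of Theorem 6.5

We use Le Cam's two-point method. As in the divergence example of Tsitsiklis and Van Roy (1996), the construction contains a transition from a small feature value to a large one.

*Step 1: reduction.* If $\eta>\mu/2$, replace $\mu$ by $2\eta$. This shrinks the class of instances, and changes $\omega/\mu$ by a factor of at most four. It also preserves $\nu\ge1-\chi$, because $\nu\ge1/2$. So we may assume that $\chi\le1/2$ and $\mu\le2^{-6}$. Put

$$
\Delta=\nu-1+\chi\in[0,3/2],\qquad \omega_0=\Delta+1-\rho=\nu(1-\gamma)+\chi\ge\max\{\omega/2,\ 1/H\}.
$$

*Step 2: the instances.* For $u\in[0,1/2]$, define

$$
p_2=\tfrac{64}7(1-u)\Delta\mu,\qquad p_3=\tfrac18(1+u)(1-\rho)\mu,
$$

$$
p_1=\mu-\eta-\tfrac1{64}p_2-p_3,\qquad p_0=\tfrac12-p_1-p_2-p_3 .
$$

Then $p_1\ge(\frac12-\frac3{14}-\frac3{32})\mu\ge\mu/6$ and $p_0\ge\frac12-15\mu\ge\frac14$.

The states are $(j,i)$, with type $j\in\{0,1,2,3\}$ and phase $i\in\{0,1\}$. Type 2 is omitted if $\Delta=0$. There are two actions, and every reward equals $R$. Let $k=1$ in the i.i.d. model and $k=\tau/12$ in the Markovian model.

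- **Transitions.** These do not depend on the action. From $(j,0)$, the chain moves to $(j,1)$. From $(j,1)$, with probability $1-1/k$ it returns to $(j,0)$. Otherwise it draws a new type $j'$ with probabilities $2p_{j'}$ and moves to $(j',0)$.
- **Features.** At $(j,0)$, both actions have feature $0,1,\frac18,1$ for $j=0,1,2,3$ respectively. In phase 1 all features are $0$, except that the second action has feature $1$ at $(1,1)$ and $(2,1)$.
- **Behavior policy.** The second action is taken with probability $\zeta$ in every state.

In both models, $d$ is the stationary distribution. It gives mass $p_j$ to each state $(j,i)$.

Once a new type has been drawn, the law of the chain is $d$ conditioned on the current phase. The probabilities that no draw has occurred by time $1,2,\dots$ sum to at most $2k$. So in the Markovian model the left side of (7) is at most $(2k+1)/\tau\le1/4$.

*Step 3: separation.* First take $\zeta=0$. Then $\mathbb E\phi^2+\eta=\mu$ and $\mathbb E\phi=\mu(\nu-u\Delta)$. Hence $\|\Gamma\|=\mathbb E\phi/\mu\le\nu$, and Assumption 2.1 holds.

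For $\theta\ge0$, the fixed-point equation reads $\mu\theta=R\,\mathbb E\phi+\gamma(\mathbb E\phi-p_3)\theta$. Its solution is

$$
\theta(u)=\frac{R(\nu-u\Delta)}{D_0+uD_1}>0,\qquad D_0=(1-\rho)\Big(1+\frac\gamma8\Big),\qquad D_1=\gamma\Big(\Delta+\frac{1-\rho}8\Big).
$$

Here $D_0\le9/(8H)$ and $\omega_0/16\le D_1\le\omega_0$. Choose

$$
u=\frac{2^9\sqrt\epsilon}{R\,\omega_0H^2}.
$$

If $c\le2^{-20}$, then $u\le u\omega_0H\le1/2$. It follows that $D_0(D_0+uD_1)\le2/H^2$, and

$$
\theta(0)-\theta(u)\ge\frac{R\nu uD_1}{D_0(D_0+uD_1)}\ge\frac{Ru\,\omega_0H^2}{64}=8\sqrt\epsilon .
$$

*Step 4: divergence.* Let $\bar p=p_2(0)+p_3(0)$. Then $\bar p\le\min\{14\mu,\ 10\omega_0\mu\}$. Between the two instances, $p_2$ and $p_3$ change by the fraction $u$, while $p_0$ and $p_1$ change by at most $u\bar p$. The Kullback–Leibler divergence between the two laws of the type is at most their chi-square divergence, which is

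$$
2\sum_j\frac{(p_j(u)-p_j(0))^2}{p_j(0)}\le2u^2\bar p\,\Big(1+\frac{6\bar p}\mu+4\bar p\Big)\le1720\,u^2\omega_0\mu .
$$

*Step 5: irreducibility.* Now take $\zeta>0$. In both instances, replace $p_1$ by $(p_1-\zeta p_2)/(1+\zeta)$, and adjust $p_0$ so that $\sum_jp_j=1/2$. This leaves the law of $\phi(X)$ under $d$ unchanged, so Assumption 2.1 still holds.

For small $\zeta$, the chains are irreducible on all state-action pairs. By continuity, we can fix $\zeta$ so that the fixed points differ by more than $6\sqrt\epsilon$ and the divergence between the type laws is at most

$$
\iota:=2^{11}u^2\omega_0\mu=\frac{2^{29}\mu\,\epsilon}{R^2\omega_0H^4}.
$$

If $c$ is small enough, then $\iota\le1/2$.

*Step 6: testing.* The largest feature equals $1$, so the loss is $|\hat\theta-\theta^*_\eta|^2$. Choosing the instance whose fixed point is nearer to $\hat\theta$ gives a test with error probability at most $1/9$ under each instance. The two data laws are therefore at total variation distance at least $7/9$. By Pinsker's inequality, their divergence exceeds $1$.

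An i.i.d. observation can be generated from two independent draws of the type, together with randomness that does not depend on the instance. Hence $2N\iota\ge1$.

A stationary trajectory uses at most $1+N/k$ draws of the type in expectation, at times whose law does not depend on the instance. Hence $(1+N/k)\,\iota\ge1$, which gives $N\ge k/(2\iota)=\tau/(24\iota)$.

Since $\omega_0\ge\omega/2$, both claims follow. ∎
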